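\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\numberwithin{equation}{section}

\def\Zset{\mathbb{Z}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\esp{\mathbb{E}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\corr{\mathrm{corr}}
\def\convprob{\stackrel{P}{\longrightarrow}}
\def\convdistr{\stackrel{(d)}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Central Limit Theorem for Long-Horizon
Return Predictability from Realized Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hsieh, Hurvich and Soulier (2022) that, in their
pure-jump price model with short memory, the sample correlation between future aggregated
returns and past realized variance is asymptotically normal. Splitting one sum into three
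pieces replaces their cumulant calculations, and the only central limit theorem we assume is
Lindeberg's for independent variables. The proof covers every horizon $H\to\infty$ with
$H=o(T)$, where $T$ is the sample size, in place of $H=T^\kappa$ with $\kappa<1/3$. It needs
no moments beyond those in the statement. A separate argument shows that the resulting test
is consistent against long memory.
\end{abstract}

\section{Introduction}

Evidence that stock returns are predictable has often come from regressions of overlapping
long-horizon returns. Fama and French (1988) took the dividend yield as the predictor, and
Bandi and Perron (2008) took past realized variance. Inference in these regressions depends
on how the horizon $H$ compares with the sample size $T$. Richardson and Smith (1991) obtained
asymptotic variances for fixed $H$. Valkanov (2003) let $H$ be proportional to $T$ and found
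nonstandard limits, as did Sizova (2013) for predictors with long memory. For the variance
ratio statistic, Chen and Deo (2006) showed that the intermediate regime $H\to\infty$,
$H/T\to0$ gives a normal limit and a consistent test.

Hsieh, Hurvich and Soulier (2022), henceforth HHS, studied the intermediate regime in a
transaction-level price model with memory parameter $d$. Their main result, Theorem 4.1, is a
central limit theorem for the sample correlation between future returns and past realized
variance when $d=0$ and $H=T^\kappa$, $0<\kappa<1/3$. They proved it by expanding moments in
joint cumulants and applying a theorem of Berk (1973). Related limit theorems for lag-window
spectral estimates were obtained by Rosenblatt (1984) and Liu and Wu (2010). Janson (2021)
gave a general central limit theorem for arrays with a growing range of dependence.

Our contribution is an elementary proof of the theorem of HHS. The numerator of the
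correlation is an average of products of two independent window sums. Splitting one window
shows that the autocovariance of the products is asymptotically the product of two overlap
fractions. One blocking lemma, proved below, then handles the window sums, the numerator and
the denominator. The argument works for all $\kappa\in(0,1)$. We also give a brief derivation
of the limit $2^{2d}-1$ that HHS found for the population correlation, and we show that the
sample correlation has the same limit.

Section \ref{sec:model} recalls the model. Section \ref{sec:pred} treats the population
correlation, and Section \ref{sec:inf} states the central limit theorem and the consistency
result. Section \ref{sec:comp} compares the two proofs, and Section \ref{sec:concl} concludes.
All proofs are in Appendix \ref{sec:proofs}.

\section{The Model}\label{sec:model}

The model is that of HHS. We write $H$ and $T$ for their $\tilde H$ and $\tilde T$.

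\subsection{Transaction Times}

Let $B$ be a standard fractional Brownian motion with Hurst index $d+\frac12$, where
$0\le d<\frac12$, and let $c,\lambda>0$. The process $Z(t)=B(ct)-B(ct-1)$ is stationary and
Gaussian, with autocovariance
\[
 \gamma(u)=\tfrac12\left(|cu+1|^{2d+1}-2|cu|^{2d+1}+|cu-1|^{2d+1}\right).
\]
If $d=0$, then $\gamma(u)=0$ for $|u|\ge1/c$. If $d>0$, then $\gamma(u)\sim c_Z|u|^{2d-1}$ as
$|u|\to\infty$, with $c_Z>0$. Given $Z$, transactions arrive as a Poisson process with
intensity $\lambda\rme^{Z(t)}$, and $N(t)$ counts those in $(0,t]$.

\subsection{Log Price and Daily Returns}

The log price and the return on day $t$ are
\[
 \log P(t)=\sum_{i=1}^{N(t)}(\mu+e_i),\qquad r_t=\log P(t)-\log P(t-1).
\]
Here $\mu>0$, and the shocks $e_i$ are i.i.d., independent of $(N,Z)$, with mean zero and
variance $\sigma_e^2$. Different days use different shocks. Hence, given $Z$, the returns are
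independent, and $r_t$ is compound Poisson with jumps distributed as $\mu+e_1$ and with rate
\[
 \nu_t=\lambda\int_{t-1}^t\rme^{Z(s)}\,\rmd s .
\]
This description defines a strictly stationary sequence $\{r_t\}$ indexed by $t\in\Zset$.

We assume throughout that $\esp[r_0^4]<\infty$. The theorems of HHS require this, because
their statements involve the variance of squared returns. It is equivalent to
$\esp[e_1^4]<\infty$, since the daily number of transactions has all moments and equals one
with positive probability.

A sequence $\{\xi_k\}$ is \emph{$D$-dependent} if $\{\xi_j\}_{j\le k}$ and
$\{\xi_j\}_{j>k+D}$ are independent for every $k$. Fix an integer $h\ge1/c$. The choice of
HHS, $h=\lfloor1/c\rfloor+1$ for $c<1$ and $h=1$ for $c\ge1$, is one such integer. The central
limit theorem uses the model only through stationarity and the next lemma.

\begin{lemma}\label{lem:returns}
If $d=0$, then $\{r_t\}$ is $h$-dependent. For $p=1,2$, the constant
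$A_p=\sum_{|u|\le h}\cov(r_0^p,r_u^p)$ is positive, and uniformly over finite intervals $I,J$
of integers,
\begin{equation}\label{eq:overlap}
 \cov\Big(\sum_{t\in I}r_t^p,\ \sum_{t\in J}r_t^p\Big)=A_p\,|I\cap J|+O(1).
\end{equation}
\end{lemma}

\section{Return Predictability}\label{sec:pred}

A month consists of a fixed number $m$ of days. At the end of month $k$, the return over the
following $H$ months and the realized variance over the preceding $H$ months are
\[
 R_k=\sum_{t=km+1}^{(k+H)m}r_t,\qquad RV_k=\sum_{t=(k-H)m+1}^{km}r_t^2 .
\]
The next statement combines Theorems 3.1 and 3.2 of HHS. Sizova (2013) obtained the same limit
under other assumptions. It motivates the test but is not used to derive its null distribution.

\begin{theorem}\label{thm:pop}
If $0\le d<\frac12$, then $\corr(R_k,RV_k)\to2^{2d}-1$ as $H\to\infty$.
\end{theorem}

\section{Statistical Inference on Return Predictability}\label{sec:inf}

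By Theorem \ref{thm:pop}, testing for long-horizon predictability means testing $d=0$ against
$d>0$. HHS omit the first $h$ days from the future return and use
\[
 \tilde R_k=\sum_{t=km+h+1}^{(k+H)m}r_t ,
\]
which is independent of $RV_k$ when $d=0$. With $T$ months of data, their statistic
$\tilde\rho_{H,T}$ is the ordinary sample correlation, centered at the sample means, of the
pairs $(\tilde R_k,RV_k)$, $H<k\le T-H$. We set it to zero if a sample variance vanishes.

\begin{theorem}\label{thm:main}
If $d=0$, $H\to\infty$ and $H/T\to0$, then
\begin{equation}\label{eq:main}
 \sqrt{T/H}\;\tilde\rho_{H,T}\convdistr N\left(0,\tfrac23\right).
\end{equation}
In particular, if $H\sim T^\kappa$ with $\kappa\in(0,1)$, then
\begin{equation}\label{eq:hhs}
 \sqrt{T^{1-\kappa}}\;\tilde\rho_{H,T}\convdistr N\Big(0,\frac{S^2}{A_1A_2}\Big),\qquad
 S^2=\frac23\sum_{|u|\le h}\sum_{|v|\le h}\cov(r_0,r_u)\,\cov(r_0^2,r_v^2).
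\end{equation}
\end{theorem}

\begin{remark}
Theorem 4.1 of HHS is \eqref{eq:hhs} for $\kappa\in(0,1/3)$. The double sum factors, so
$S^2=\frac23A_1A_2$ and \eqref{eq:hhs} follows from \eqref{eq:main}. The condition $H/T\to0$
is necessary for \eqref{eq:main}, since otherwise its left side is bounded by a constant along
a subsequence.
\end{remark}

\begin{theorem}\label{thm:cons}
If $0<d<\frac12$, $H\to\infty$ and $H/T\to0$, then $\tilde\rho_{H,T}\convprob2^{2d}-1$.
\end{theorem}

Consider the test that rejects $d=0$ when $\sqrt{3T/(2H)}\,\tilde\rho_{H,T}$ exceeds the
$1-\alpha$ quantile of $N(0,1)$. Its asymptotic size is $\alpha$ by Theorem \ref{thm:main},
and its power tends to one by Theorem \ref{thm:cons}. Once an integer $h\ge1/c$ is given, no
parameter has to be estimated.

\section{Comparison with Hsieh, Hurvich and Soulier (2022)}\label{sec:comp}

We keep the outline of HHS: a central limit theorem for the numerator, a law of large numbers
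for the denominator, and Slutsky's theorem. The gap of $h$ days, and the independence it
creates, are also theirs. The proofs differ in three places.

First, HHS find the variance of the numerator by a case analysis of fourfold sums of joint
cumulants. Here it follows from the three expectations in \eqref{eq:three}. Second, to apply
Berk's theorem they bound the fourth moment of a product of window sums through an eightfold
cumulant sum. That step involves eighth moments of returns and imposes $H^3/T\to0$. We need
only uniform integrability of squares, which follows from the asymptotic normality of a single
window sum. Third, they treat the denominator through a series of lemmas on variances and
covariances of squared aggregates. Here it follows from the truncation already used for the
numerator.

The general tools are not new. Part (ii) of Lemma \ref{lem:block} is a special case of
Theorem 1.4 of Janson (2021). We prove it directly, combining a truncation like his with the
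blocking method of Bernstein, as used by Hoeffding and Robbins (1948). The constant $2/3$
matches the large-$H$ form of the variance $(2H^2+1)/(3H)$ found by Richardson and Smith
(1991) for multiperiod autocorrelations. Lemma \ref{lem:gauss}, needed only when $d>0$,
combines the lognormal covariance calculation of HHS with the idea behind the reduction
principle of Taqqu (1975). HHS state that their test is consistent, but give no limit theorem
for the sample correlation when $d>0$. Theorem \ref{thm:cons} supplies one.

\section{Conclusion}\label{sec:concl}

The null distribution of the long-horizon correlation follows from stationarity, finite-range
dependence, and finite positive long-run variances of returns and squared returns. Its variance
is the integral of the squared overlap fraction of two windows,
$\int_{-1}^1(1-|x|)^2\,\rmd x=2/3$. In the model of HHS, the resulting test has correct
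asymptotic size and is consistent whenever the horizon diverges and is a vanishing fraction of
the sample.

\appendix
\section*{Appendix}
\section{Proofs}\label{sec:proofs}

We prove the central limit theorem first and then turn to long memory. We use two textbook
facts.
\begin{itemize}
\item[(F1)] (Lindeberg.) Sums of independent centered variables converge in distribution to
$N(0,\sigma^2)$ if their variances tend to $\sigma^2>0$ and the summands are bounded by a
common constant that tends to zero.
\item[(F2)] (Billingsley 1999, Theorem 3.6.) If $X_n$ and $X$ are nonnegative and integrable,
$X_n\convdistr X$ and $\esp[X_n]\to\esp[X]$, then the $X_n$ are uniformly integrable.
\end{itemize}
Stationarity is meant in the strict sense. If $\{\xi_k\}$ is stationary and $D$-dependent with
$D\ge1$, each term is correlated with at most $2D+1\le3D$ terms. So for every finite set $I$,
\begin{equation}\label{eq:var}
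 \var\Big(\sum_{k\in I}\xi_k\Big)\le3D\,|I|\,\esp[\xi_0^2].
\end{equation}

\subsection*{Proof of Lemma \ref{lem:returns}}
\begin{proof}
Given $Z$, the families $\{r_s\}_{s\le t}$ and $\{r_s\}_{s>t+h}$ are independent, and their
laws depend only on the restrictions of $Z$ to $(-\infty,t]$ and $[t+h,\infty)$ respectively.
These restrictions are independent because $h\ge1/c$. This proves $h$-dependence.

The left side of \eqref{eq:overlap} equals $\sum_{|u|\le h}\cov(r_0^p,r_u^p)\,|I\cap(J-u)|$,
and $|I\cap(J-u)|$ differs from $|I\cap J|$ by at most $|u|$. This proves \eqref{eq:overlap}.
By conditional independence,
\[
 A_p=\lim_{\ell\to\infty}\ell^{-1}\var(r_1^p+\dots+r_\ell^p)\ge\esp[\var(r_0^p\mid Z)]>0,
\]
since given $Z$, both $r_0=0$ and $r_0\ne0$ have positive probability.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\{\xi_k\}$ be centered, stationary and $D$-dependent, where the sequence and the positive
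integers $D$ and $n$ may depend on $T$. Suppose that $D/n\to0$ as $T\to\infty$, and that the
variables $\xi_0^2$ are uniformly integrable. Then:
\begin{itemize}
\item[(i)] $n^{-1}\sum_{k=1}^n\xi_k^2-\esp[\xi_0^2]\convprob0$;
\item[(ii)] if $D^{-1}\sum_{|k|\le D}\esp[\xi_0\xi_k]\to\sigma^2>0$, then
$Q=(nD)^{-1/2}\sum_{k=1}^n\xi_k\convdistr N(0,\sigma^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=\lceil(n/D)^{1/5}\rceil$, so that $q\to\infty$ and $q^4D/n\to0$. Put
$\xi_k'=\xi_k\mathbf 1\{|\xi_k|\le q\}$. By uniform integrability, $\esp[\xi_0^2]$ is bounded
and $\varepsilon=\esp[\xi_0^2\mathbf 1\{|\xi_0|>q\}]\to0$.

(i) Replacing $\xi$ by $\xi'$ changes the expression by at most $2\varepsilon$ in $L^1$. It is
then centered, with variance at most $3q^4D/n$ by \eqref{eq:var}.

(ii) We have $\var(Q)=D^{-1}\sum_{|k|\le D}(1-|k|/n)\,\esp[\xi_0\xi_k]\to\sigma^2$. Divide
$1,\dots,n$ alternately into blocks of length $qD$ and gaps of length $D$, starting with a
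block. The last piece may be shorter. The gaps contain at most $n/q$ indices. Let $Q'$ be the
sum of $(nD)^{-1/2}(\xi_k'-\esp[\xi_k'])$ over the indices in the blocks. Applying
\eqref{eq:var} to $\xi$ on the gaps and to $\xi-\xi'$ on the blocks gives
\[
 \|Q-Q'\|_2\le\left(3\,\esp[\xi_0^2]/q\right)^{1/2}+(3\varepsilon)^{1/2}\to0 .
\]
In particular $\var(Q')\to\sigma^2$. The contributions of the blocks to $Q'$ are independent,
centered and bounded by $2q^2\sqrt{D/n}\to0$, so (F1) applies.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $n=T-2H$, assume $H>h$, and put
\[
 U_k=\frac{\tilde R_k-\esp[\tilde R_k]}{\sqrt{A_1Hm}},\qquad
 V_k=\frac{RV_k-\esp[RV_k]}{\sqrt{A_2Hm}},\qquad W_k=U_kV_k .
\]
By Lemma \ref{lem:returns}, the sequence $\{(U_k,V_k)\}$ is stationary and $3H$-dependent,
$U_k$ is independent of $V_k$, and $\esp[U_0^2]$ and $\esp[V_0^2]$ tend to one. Hence
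$\esp[W_0]=0$ and $\esp[W_0^2]\to1$.

\medskip\noindent\emph{Step 1: uniform integrability.}
Apply Lemma \ref{lem:block}(ii) with $D=h$ to the fixed sequences $r_t-\esp[r_t]$ and
$r_t^2-\esp[r_t^2]$. It shows that $U_0$ and $V_0$ converge in distribution to $N(0,1)$. So
$W_0$ converges in distribution to a product of two independent standard normal variables.
All three limits have second moment one. By (F2), $U_0^2$, $V_0^2$ and $W_0^2$ are uniformly
integrable.

\medskip\noindent\emph{Step 2: the autocovariance of $W$.}
For $k\ge0$, write $U_0=U^-+U^\circ+U^+$, where the three pieces collect the centered terms of
$U_0$ with
\[
 t\le km,\qquad km<t\le km+h,\qquad t>km+h ,
\]
respectively. Each piece is independent of $V_0$, so its product with $V_0$ is in $L^2$, as is
$W_k$. The vector $(U^-,V_0,V_k)$ involves only days $t\le km$, and $(U^+,U_k)$ only days
$t>km+h$, so these two vectors are independent. Therefore, uniformly in $k$,
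\begin{equation}\label{eq:three}
\begin{aligned}
 \esp[U^-V_0W_k]&=\esp[U^-V_0V_k]\;\esp[U_k]=0,\\
 |\esp[U^\circ V_0W_k]|&\le\|U^\circ\|_2\,\|V_0\|_2\,\|W_k\|_2=O(H^{-1/2}),\\
 \esp[U^+V_0W_k]&=\esp[V_0V_k]\;\esp[U^+U_k].
\end{aligned}
\end{equation}
The second line holds because $U^\circ$ has at most $h$ terms. In the third, the windows of
$V_0$ and $V_k$ share $(H-k)_+m$ days, and those of $U^+$ and $U_k$ share the same number up to
an error of at most $h$. By \eqref{eq:overlap}, each factor is $(1-k/H)_++O(1/H)$. Adding the
three lines gives $\esp[W_0W_k]=(1-k/H)_+^2+O(H^{-1/2})$, and so
\[
 \frac1H\sum_{|k|\le3H}\esp[W_0W_k]\to\int_{-1}^1(1-|x|)^2\,\rmd x=\frac23 .
\]

\medskip\noindent\emph{Step 3: the sample correlation.}
Let a bar denote the average over the $n$ indices $H<k\le T-H$. By Steps 1 and 2, Lemma
\ref{lem:block} applies with $D=3H$. Part (i) for $U$ and $V$, and part (ii) for $W$ with
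$\sigma^2=2/9$, give
\[
 \overline{U^2}\convprob1,\qquad\overline{V^2}\convprob1,\qquad
 \sqrt{n/H}\;\overline W\convdistr N\left(0,\tfrac23\right).
\]
By \eqref{eq:var}, $\overline U$ and $\overline V$ are $O_P(\sqrt{H/n})$. Slutsky's theorem now
yields
\[
 \sqrt{n/H}\;\tilde\rho_{H,T}
 =\frac{\sqrt{n/H}\,\big(\overline W-\overline U\cdot\overline V\big)}
 {\big(\overline{U^2}-(\overline U)^2\big)^{1/2}\big(\overline{V^2}-(\overline V)^2\big)^{1/2}}
 \convdistr N\left(0,\tfrac23\right).
\]
Since $n/T\to1$, this is \eqref{eq:main}.
\end{proof}

\noindent The rest of the appendix concerns Theorems \ref{thm:pop} and \ref{thm:cons}. Put
\[
 v(\ell)=\var\Big(\sum_{t=1}^\ell Z(t)\Big),\qquad
 G_k=v(Hm)^{-1/2}\sum_{t=(k-H)m+1}^{km}Z(t),\qquad g(k)=\esp[G_0G_k].
\]

\begin{lemma}\label{lem:gauss}
Let $d>0$ and $H\to\infty$. Then $g(H)\to2^{2d}-1$, and there are constants $a_1,a_2>0$ such
that
\[
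 \frac{R_k-\esp[R_k]}{a_1\sqrt{v(Hm)}}-G_{k+H}\to0,\qquad
 \frac{RV_k-\esp[RV_k]}{a_2\sqrt{v(Hm)}}-G_k\to0
\]
in $L^2$, uniformly in $k$. The same holds with $\tilde R_k$ in place of $R_k$.
\end{lemma}

\begin{proof}
Summing $\gamma(u)\sim c_Z|u|^{2d-1}$ gives $v(\ell)\sim c_Z\ell^{2d+1}/(d(2d+1))$. The first
claim follows from $v(2Hm)=2v(Hm)(1+g(H))$.

For jointly Gaussian $X$ and $Y$,
\[
 \cov(\rme^X,\rme^Y)=\esp[\rme^X]\,\esp[\rme^Y]\big(\rme^{\cov(X,Y)}-1\big),\qquad
 \cov(\rme^X,Y)=\esp[\rme^X]\,\cov(X,Y).
\]
Write $\nu_t^i$ as the integral of $\lambda^i\rme^{Z(s_1)+\dots+Z(s_i)}$ over $[t-1,t]^i$. As
$|L|\to\infty$, we have $\gamma(L+u)\sim\gamma(L)\to0$ uniformly in $|u|\le1$. Thus for
$i,j\in\{1,2\}$,
\[
 \cov(\nu_0^i,\nu_L^j)\sim ij\,\esp[\nu_0^i]\,\esp[\nu_0^j]\,\gamma(L),\qquad
 \cov(\nu_0^i,Z(L))\sim i\,\esp[\nu_0^i]\,\gamma(L).
\]
Now $\esp[r_t\mid Z]=\mu\nu_t$ and $\esp[r_t^2\mid Z]=(\mu^2+\sigma_e^2)\nu_t+\mu^2\nu_t^2$. Set
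\[
 a_1=\mu\,\esp[\nu_0],\qquad a_2=(\mu^2+\sigma_e^2)\,\esp[\nu_0]+2\mu^2\,\esp[\nu_0^2].
\]
Conditional independence of the returns gives $\cov(r_0^p,r_L^p)\sim a_p^2\gamma(L)$, and also
$\cov(r_0^p,Z(L))\sim a_p\gamma(L)$. Hence the stationary sequence $r_t^p-a_pZ(t)$ has
autocovariance $o(|L|^{2d-1})$, and its sum over $Hm$ consecutive days has variance
$o(v(Hm))$. This proves the two $L^2$ limits. Finally, $R_k-\tilde R_k$ has only $h$ terms.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:pop}}
\begin{proof}
For $d>0$, Lemma \ref{lem:gauss} gives $\corr(R_k,RV_k)=g(H)+o(1)\to2^{2d}-1$. For $d=0$, at
most $h^2$ pairs of days contribute to $\cov(R_k,RV_k)$, while both variances tend to infinity
by Lemma \ref{lem:returns}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cons}}
\begin{proof}
Let $n=T-2H$ and assume $n\ge H$. We always have $|g(k)|\le1$. For $|k|\ge2H$, the windows of
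$G_0$ and $G_k$ are at least $|k|m/2$ days apart, so $|g(k)|\le C(|k|/H)^{2d-1}$ for a constant
$C$. Consequently
\[
 \delta=\frac1n\sum_{|k|\le2n}|g(k)|=O\big((H/n)^{1-2d}\big)\to0 .
\]
An average of $n$ consecutive $G_k$ has variance at most $\delta$. For $j\in\{0,H\}$, the
Gaussian fourth moment formula gives
\[
 |\cov(G_0G_j,G_kG_{k+j})|=|g(k)^2+g(k+j)g(k-j)|\le|g(k)|+|g(k+j)| ,
\]
so an average of $n$ consecutive $G_kG_{k+j}$ has variance at most $2\delta$. For the pairs
$(G_{k+H},G_k)$, $H<k\le T-H$, the two sample means therefore tend in probability to zero, the
two sample second moments to one, and the average product to $2^{2d}-1$.

Now replace these pairs by $(\tilde R_k,RV_k)$, centered and scaled as in Lemma
\ref{lem:gauss}. By that lemma and the Cauchy--Schwarz inequality, each of the five averages
changes by $o(1)$ in $L^1$. The statistic $\tilde\rho_{H,T}$ is a function of these averages
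that is continuous at their limit, where it equals $2^{2d}-1$.
\end{proof}

\end{document}
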